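# Self-Tuned Iteratively Reweighted Hard Thresholding: Minimax Optimal Sparse Recovery When Most Measurements Are Outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iteratively reweighted hard thresholding (IRHT) fits a sparse vector under a smoothed ℓ_p loss. Its existing guarantee needs a smoothing parameter larger than the outliers, and bounds the error by the full noise energy. We remove both restrictions for Gaussian sensing matrices by choosing the smoothing parameter and the step size from the residuals. Suppose the noise is a mixture of two symmetric unimodal laws, one of weight θ and scale σ, the other of unrestricted size. For every $p<1/2$, and without knowing θ or σ, IRHT converges linearly to error $O(\sigma\theta^{-2/3}\sqrt{K\log(3n/K)})$ from $O(\theta^{-4/3}K\log(3n/K))$ measurements. The known bounds for sparse recovery have $\theta^{-1}$ and $\theta^{-2}$ in these places. A matching lower bound shows that the error is minimax optimal up to a constant. The method also tolerates an adversarial fraction of order $\theta/\sqrt{\log(3/\theta)}$.**

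***Index Terms*—Impulsive noise, ℓ_p loss, iterative hard thresholding, minimax rate**

## I. Introduction

A basic task in compressed sensing is to estimate a $K$-sparse vector $\boldsymbol x\in\mathbb R^n$ from $\boldsymbol y=\boldsymbol{\Phi x}+\boldsymbol e\in\mathbb R^m$. For impulsive $\boldsymbol e$, Bharti, Mukhopadhyay and Murmu [1] proposed IRHT, and a pursuit variant IRHTP, for the problem

$$\min_{\boldsymbol z}\ \sum_{j=1}^m\big[(y_j-(\boldsymbol{\Phi z})_j)^2+\epsilon^2\big]^{p/2}\quad\text{s.t. }\|\boldsymbol z\|_0\le K.\tag{P1}$$

Their main result [1, Thm. 3.1] assumes the restricted isometry property (RIP) and requires $\epsilon$ to exceed a multiple of $\|\boldsymbol y-\boldsymbol{\Phi x}^0\|_p$. It gives linear convergence to an error of order $\|\boldsymbol e\|_2$. Such an $\epsilon$ keeps all weights comparable, and a single outlier can make the bound arbitrarily large.

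Stronger guarantees are known for other methods. Least absolute deviations withstands a constant fraction of adversarial errors [2], and it has hard thresholding implementations [3], [4]. When the noise is independent of $\boldsymbol\Phi$, most measurements may be outliers [5]. The best sparse recovery bound we know in that regime is due to d'Orsi *et al.* [6]. If a fraction $\theta$ of the errors have size at most $\sigma$, their penalized Huber estimator has error $O(\sigma\theta^{-1}\sqrt{K\log n})$, in our normalization, once $m\gtrsim\theta^{-2}K\log n$. This error is optimal without further assumptions. There is also evidence that efficient algorithms need the factor $\theta^{-2}$ even when $\sigma=0$ [7].

The usual impulsive noise models have more structure, since they are mixtures of symmetric unimodal laws. For a scalar mean under Gaussian errors of unknown variances, Liang and Yuan [8] proved a lower bound proportional to $\theta^{-2/3}$. Compton and Valiant [9] matched it up to logarithmic factors. As we recall it, the preprint [10] obtains the exponents $2/3$ and $4/3$ for dense regression with such Gaussian errors, in polynomial time and again up to logarithmic factors. We therefore do not claim the exponents themselves as new.

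The contributions of this paper are as follows.

1) We give a rule for $\epsilon$ and the step size under which IRHT converges linearly and reports a valid bound on its own error. For every noise vector independent of $\boldsymbol\Phi$, a quantile of the noise replaces $\|\boldsymbol e\|_2$.
2) For symmetric unimodal mixtures and $p<1/2$, we lower the factors $\theta^{-2}$ and $\theta^{-1}$ to $\theta^{-4/3}$ and $\theta^{-2/3}$. Compared with [9], [10], the result covers sparse signals, unimodal laws without moments and additional adversarial errors. It loses no logarithmic factor when $m\le n$.
3) We prove a matching minimax lower bound. We also show that for $1/2<p\le1$ the loss in (P1) has a larger worst-case asymptotic variance, whatever $\epsilon$ is.

Unlike [1], we assume a Gaussian sensing matrix. Some assumption beyond the RIP is necessary: for $\boldsymbol\Phi=\boldsymbol I$, a sparse signal cannot be distinguished from sparse noise. We make no claim about IRHTP.

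**Notations:** $H_K$ keeps $K$ entries of largest magnitude and sets the rest to zero. $\Sigma$ is the set of $2K$-sparse vectors of Euclidean norm at most one, and $\omega=(1+\sqrt5)/2$. $Z$ is a standard normal variable, and $n_\tau$ is the density of $\tau Z$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

## II. Algorithm for the K sparse problem

We observe

$$\boldsymbol y=\boldsymbol{\Phi x}+\boldsymbol e+\boldsymbol o,\qquad\|\boldsymbol x\|_0\le K,\quad\|\boldsymbol o\|_0\le\eta m.$$

The noise $\boldsymbol e$ is independent of $\boldsymbol\Phi$. The signal $\boldsymbol x$ and the adversarial vector $\boldsymbol o$ may depend on both.

The rows $\boldsymbol a_j$ of $\sqrt m\,\boldsymbol\Phi$ are independent $\mathcal N(\boldsymbol 0,\boldsymbol\Gamma)$ vectors. The covariance may be unknown, but it satisfies, for a known $\delta$,

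$$\max_{|\Lambda|\le3K}\|\boldsymbol\Gamma_{\Lambda\Lambda}-\boldsymbol I\|_{2\to2}\le\delta,\qquad\rho:=\omega\delta<1.\tag{1}$$

Independent $\mathcal N(0,1/m)$ entries correspond to $\delta=0$.

Fix a failure probability $\zeta\in(0,1)$, and put

$$L=K\log\frac{3n}K+\log\frac m\zeta,\quad\lambda=\frac Lm,\quad\nu=\eta\sqrt{\log\frac3\eta},\quad s(W)=\sqrt{\lambda W}+\lambda+\nu,$$

with $\nu=0$ if $\eta=0$. We assume $m\ge L$ throughout. If $m\le n$ and $\zeta\ge1/n$, then $L\le3K\log(3n/K)$.

Fix $p\in[0,1]$, where $p=0$ gives the Lorentzian weights of [11]. Define

$$\varphi(t)=(1+t^2)^{p/2-1},\qquad\psi(t)=t\varphi(t),\qquad\chi(t)=(1+t^2)^{p-1}.$$

Direct differentiation gives $\psi'(0)=1$ and

$$|\psi|,|\psi'|\le\sqrt\chi\le1,\qquad|\psi''(t)|\le6|t|(1+t^2)^{p/2-2},\qquad|\chi'|\le\chi.\tag{2}$$

We also use the elementary inequality

$$\frac{1+z^2}{2(1+t^2)}\le1+(z+t)^2\le2(1+z^2)(1+t^2).\tag{3}$$

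For a residual vector $\boldsymbol r$, let

$$\hat\kappa(\epsilon)=\frac1m\sum_j\psi'\Big(\frac{r_j}\epsilon\Big),\quad\hat W(\epsilon)=\frac1m\sum_j\chi\Big(\frac{r_j}\epsilon\Big),\quad\hat B(\epsilon)=C_0\frac{\epsilon\sqrt m\,s(\hat W(\epsilon))}{\hat\kappa(\epsilon)}.$$

We set $\hat B=\infty$ if $\hat\kappa\le0$. The absolute constant $C_0$ is fixed after Lemma 2.2.

---

**Algorithm 1** Self-tuned IRHT

**Input:** $p,K,\delta,\eta,\zeta$, a $K$-sparse $\boldsymbol x^0$, and any positive $R_0\ge\|\boldsymbol x^0-\boldsymbol x\|_2$.

**for** $k=0,1,\dots$ **do**

1) Put $\boldsymbol r=\boldsymbol y-\boldsymbol{\Phi x}^k$. Let $\epsilon_k$ minimize $\hat B$ over $\{2^iR_k/\sqrt m:\ i=0,\dots,\lfloor\log_2m\rfloor\}$.
2) If $\hat B(\epsilon_k)>(1-\rho)R_k/2$, return $\boldsymbol x^\star=\boldsymbol x^k$ and $R_\star=R_k$.
3) Put $w_j=(r_j^2+\epsilon_k^2)^{p/2-1}$, $\boldsymbol D_k=\mathrm{diag}(\boldsymbol w)/\|\boldsymbol w\|_\infty$ and $\mu_k=\epsilon_k^{2-p}\|\boldsymbol w\|_\infty/\hat\kappa(\epsilon_k)$.
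4) Put $\boldsymbol x^{k+1}=H_K(\boldsymbol x^k+\mu_k\boldsymbol\Phi^T\boldsymbol D_k\boldsymbol r)$ and $R_{k+1}=\rho R_k+\hat B(\epsilon_k)$.

**end for**

---

The weights and the update of $\boldsymbol x^k$ are those of [1]. Only the choice of $(\epsilon_k,\mu_k)$ differs, at a cost of $O(m\log m)$ operations per iteration.

The ingredients of the rule have precedents. Division by the average of $\psi'$ appears in Bickel's one-step estimators [12]. Tuning by an estimated variance goes back to Jaeckel [13]. Varying smoothing parameters are analyzed in [14], [15].

For $\boldsymbol v\in\Sigma$, define

$$\Delta=\sup_{\boldsymbol u\in\Sigma}\frac1m\sum_j\Big[\psi(r_j/\epsilon)\,\boldsymbol a_j^T\boldsymbol u-\psi'(r_j/\epsilon)\,\boldsymbol v^T\boldsymbol{\Gamma u}\Big].$$

**Lemma 2.1.** *With $\epsilon=\epsilon_k$ and $\boldsymbol v=(\boldsymbol x-\boldsymbol x^k)/(\epsilon\sqrt m)$, Step 4 satisfies*

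$$\|\boldsymbol x^{k+1}-\boldsymbol x\|_2\le\rho\|\boldsymbol x^k-\boldsymbol x\|_2+\omega\epsilon\sqrt m\,\Delta/\hat\kappa.$$

*Proof.* Let $\boldsymbol b$ be the argument of $H_K$. Since $(\mu_k\boldsymbol D_k\boldsymbol r)_j=\epsilon\psi(r_j/\epsilon)/\hat\kappa$,

$$\boldsymbol b-\boldsymbol x=(\boldsymbol\Gamma-\boldsymbol I)(\boldsymbol x-\boldsymbol x^k)+\frac{\epsilon\sqrt m}{\hat\kappa}\Big(\frac1m\sum_j\psi(r_j/\epsilon)\boldsymbol a_j-\hat\kappa\boldsymbol{\Gamma v}\Big).$$

For $K$-sparse $\boldsymbol x$, one has $\|H_K(\boldsymbol b)-\boldsymbol x\|_2\le\omega\|(\boldsymbol b-\boldsymbol x)_\Lambda\|_2$, where $\Lambda$ is the union of the supports of $\boldsymbol x$ and $H_K(\boldsymbol b)$ (see [16] and [17, Lemma 2.2]). Bound the first term on $\Lambda$ by (1), and the second by the definition of $\Delta$. ∎

Put $q_\tau(z)=\mathbb E\psi'(z+\tau Z)$ and

$$\bar\kappa_\tau(\epsilon)=\frac1m\sum_jq_\tau(e_j/\epsilon),\qquad\bar W(\epsilon)=\frac1m\sum_j\chi(e_j/\epsilon).$$

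**Lemma 2.2.** *There is an absolute constant $C_1$ such that, for each fixed $\boldsymbol e$, the following holds with probability at least $1-\zeta/2$. For all $\epsilon>0$, $\boldsymbol v\in\Sigma$ and $\|\boldsymbol o\|_0\le\eta m$, the residual $\boldsymbol r=\epsilon\sqrt m\,\boldsymbol{\Phi v}+\boldsymbol e+\boldsymbol o$ satisfies*

$$\Delta\le C_1s(\bar W),\qquad C_1^{-1}s(\bar W)\le s(\hat W)\le C_1s(\bar W),\qquad\hat\kappa\ge\bar\kappa_\tau-C_1s(\bar W),\tag{4}$$

*where $\tau^2=\boldsymbol v^T\boldsymbol{\Gamma v}\le2$. In addition, $\|\boldsymbol{\Phi v}\|_2\le C_1$.*

*Proof.* See Appendix A. ∎

We take $C_0=\omega C_1^2$. On this event, the last term in Lemma 2.1 is at most $\hat B(\epsilon_k)$ whenever $\|\boldsymbol v\|_2\le1$.

## III. Analysis of the self-tuned IRHT algorithm

A law is *symmetric unimodal* if it is the law of $\xi=SU$, where $S\ge0$ and $U$ is independent of $S$ and uniform on $[-1,1]$. By Khinchine's theorem, these are the laws made of a possible atom at zero and an even density that is nonincreasing on $(0,\infty)$. We consider the following assumption.

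**(U)** The $e_j$ are independent, and the average $P$ of their laws is symmetric unimodal.

For $\theta\in(0,1]$ and $\sigma\ge0$, we write $P\in\mathcal U(\theta,\sigma)$ if

$$P=\theta P_1+(1-\theta)P_2,\qquad P_1([-\sigma,\sigma])\ge\tfrac12,$$

for some symmetric unimodal $P_1,P_2$. No moments are assumed.

For $\xi=SU\sim P$, define

$$\kappa(\epsilon)=\mathbb E\psi'(\xi/\epsilon)=\mathbb E\varphi(S/\epsilon),\qquad W(\epsilon)=\mathbb E\chi(\xi/\epsilon).$$

The second formula for $\kappa$ follows by integrating over $U$. Both functions are nondecreasing with values in $(0,1]$, and $\kappa(\epsilon/2)\ge\kappa(\epsilon)/4$.

Although the loss is nonconvex for $p<1$, its average curvature $\kappa$ is thus positive. The next lemma shows that this survives smoothing and sampling.

**Lemma 3.1.** *Under (U), with probability at least $1-\zeta/2$, for all $\epsilon>0$ and $0\le\tau\le\sqrt2$,*

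$$s(\bar W(\epsilon))\le Cs(W(\epsilon)),\qquad\bar\kappa_\tau(\epsilon)\ge\kappa(\epsilon)/7-Cs(W(\epsilon)).$$

*Proof.* For $b,\tau>0$, consider the nonnegative measure

$$\pi(dt)=\frac tb\,[n_\tau(t-b)-n_\tau(t+b)]\,dt,\qquad t>0.$$

For even $g$, we have $\int g\,d\pi=\mathbb E[(b+\tau Z)g(b+\tau Z)]/b$. Hence $\pi$ has mass one and second moment $b^2+3\tau^2$. Since $\varphi(t)$ is a convex function of $t^2$, Jensen's inequality gives

$$\mathbb Eq_\tau(bU)=\frac{\mathbb E\psi(b+\tau Z)}b=\int\varphi\,d\pi\ge(7+b^2)^{p/2-1}\ge\frac{\varphi(b)}7.$$

The resulting bound extends to $b=0$ and $\tau=0$ by continuity. Taking $b=S/\epsilon$ yields $\mathbb E\bar\kappa_\tau\ge\kappa/7$.

Let $F$ be the distribution function of $|\xi|$, and $F_m$ the empirical distribution function of the $|e_j|$. Apply Bernstein's inequality to $F_m$ and its left limits at the $i/m$-quantiles of $F$, and interpolate by monotonicity. Since $L\ge\log(3m/\zeta)$, with probability at least $1-\zeta/2$,

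$$|F_m(t)-F(t)|\le C\big(\sqrt{\lambda F(t)}+\lambda\big)\quad\text{for all }t\ge0.$$

In particular $F_m\le C(F+\lambda)$. The function $\chi$ is an average of indicators of symmetric intervals, so $\bar W\le C(W+\lambda)$. This proves the first claim.

The function $q_\tau$ is even and vanishes at infinity. By (2) and (3), $|q_\tau'(z)|\le C(1+z^2)^{(p-3)/2}$. Markov's inequality gives $F(\epsilon z)\le W(\epsilon)(1+z^2)^{1-p}$. Therefore

$$|\bar\kappa_\tau-\mathbb E\bar\kappa_\tau|=\Big|\int_0^\infty q_\tau'(z)(F_m-F)(\epsilon z)\,dz\Big|\le C\big(\sqrt{\lambda W}+\lambda\big)\int_0^\infty\frac{dz}{1+z^2}.$$

This proves the second claim. ∎

Define the exponent

$$\beta=\begin{cases}2/3,&0\le p<1/2,\\ \text{any fixed number in }(2/3,1],&p=1/2,\\ 1/(2-p),&1/2<p\le1.\end{cases}$$

The next lemma explains why Step 1 also searches values of $\epsilon$ far above the current error level.

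**Lemma 3.2.** *Let $P$ be symmetric unimodal. For every $t>0$ there is $\epsilon\ge t$ with*

$$\frac\epsilon{\kappa(\epsilon)}\le\frac{4t}{\kappa(t)},\qquad\frac{\epsilon\sqrt{W(\epsilon)}}{\kappa(\epsilon)}\le\frac{Ct}{\kappa(t)^\beta},$$

*where $C$ depends only on $p$ and $\beta$.*

*Proof.* Write $a=\kappa(t)$. For $b\ge0$ and $0\le\gamma\ne1/2$, integration gives

$$\mathbb E(1+b^2U^2)^{-\gamma}\le C_\gamma(1+b^2)^{-\min\{\gamma,1/2\}}.\tag{5}$$

**Case $p\ge1/2$:** Put $\gamma=(1-\beta)(2-p)$. Then $\gamma\le1-p$ and $\gamma<1/2$. By (5) and Jensen's inequality,

$$W(t)\le C\,\mathbb E\big[\varphi(S/t)^{2(1-\beta)}\big]\le Ca^{2(1-\beta)}.$$

So $\epsilon=t$ works.

**Case $p<1/2$:** Put $d(\epsilon)=\mathbb E(\epsilon^2+S^2)^{-1/2}$ and $d_0=d(t)$. By (5) with $\gamma=1-p$,

$$W(\epsilon)\le C\epsilon\,d(\epsilon)\le C\epsilon d_0\qquad(\epsilon\ge t).\tag{6}$$

If $td_0\le a^{2/3}$, then $\epsilon=t$ works again.

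Suppose that $td_0>a^{2/3}$. We claim that some $\epsilon\ge t$ satisfies

$$\kappa(\epsilon)\ge(\epsilon d_0/4)^{3/2}.\tag{7}$$

Indeed, $d$ vanishes at infinity, and $-d'(\epsilon)=\epsilon^{-2}\,\mathbb E(1+S^2/\epsilon^2)^{-3/2}\le\kappa(\epsilon)/\epsilon^2$. If (7) always failed, we would obtain the contradiction

$$d_0\le\int_0^\infty\frac{\min\{1,(\epsilon d_0/4)^{3/2}\}}{\epsilon^2}\,d\epsilon=\frac{3d_0}4.$$

For this $\epsilon$, (6) and (7) give $\epsilon\sqrt{W(\epsilon)}/\kappa(\epsilon)\le C/d_0\le Cta^{-2/3}$. Since $\kappa(\epsilon)\ge a$, they also give

$$\kappa(\epsilon)\ge a^{1/3}\kappa(\epsilon)^{2/3}\ge a^{1/3}\epsilon d_0/4\ge a\epsilon/(4t).\qquad∎$$

If Algorithm 1 never stops, we set $R_\star=0$ and $\boldsymbol x^\star=\lim_k\boldsymbol x^k$.

**Theorem 3.1.** *Assume (1). With probability at least $1-\zeta$, simultaneously for all admissible $\boldsymbol x,\boldsymbol o,\boldsymbol x^0$ and $R_0$, the iterates of Algorithm 1 satisfy*

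$$\|\boldsymbol x^k-\boldsymbol x\|_2\le R_k\le\Big(\frac{1+\rho}2\Big)^kR_0,\qquad\|\boldsymbol x^\star-\boldsymbol x\|_2\le R_\star,\tag{8}$$

*and the following bounds hold. The constants depend only on $\delta$, and in (c) also on $p$ and $\beta$.*

*(a) Arbitrary noise. Let $Q$ be the $\lceil m/10\rceil$-th largest of the $|e_j|$. If $m\ge CL$ and $\nu\le c$, then*

$$R_\star\le C\big(\sqrt L+\nu\sqrt m\big)Q.$$

*(b) Oracle inequality. Under (U), for every positive $\epsilon\ge R_\star/\sqrt m$,*

$$R_\star\le C\epsilon\sqrt m\;s(W(\epsilon))/\kappa(\epsilon).$$

*(c) A minority of accurate measurements. Assume (U) with $P\in\mathcal U(\theta,\sigma)$. If $m\ge CL\theta^{-2\beta}$ and $\nu\le c\theta$, then*

$$\|\boldsymbol x^\star-\boldsymbol x\|_2\le R_\star\le C\sigma\Big(\frac{\sqrt L}{\theta^\beta}+\frac{\nu\sqrt m}\theta\Big).\tag{9}$$

*In particular, if $\sigma=0$, the iterates converge linearly to $\boldsymbol x$.*

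*Remark III.1.* For every $q>0$, we have $Q\le(10/m)^{1/q}\|\boldsymbol e\|_q$. When $\eta=0$, part (a) therefore improves the bound $C\|\boldsymbol e\|_2$ of [1] to $C\sqrt{L/m}\,\|\boldsymbol e\|_2$ or better. The algorithm uses neither $\theta$ nor $\sigma$, so (9) holds for the best admissible decomposition of $P$. None of (a)–(c) depends on $R_0$.

*Proof.* See Appendix B. ∎

**Theorem 3.2.** *Assume (1) and $\boldsymbol o=\boldsymbol 0$. For every $\theta\in(0,1]$ and $\sigma>0$, there is $P\in\mathcal U(\theta,\sigma)$ with the following property. If the $e_j$ are i.i.d. with law $P$, then for every estimator $\hat{\boldsymbol x}(\boldsymbol\Phi,\boldsymbol y)$, even one that knows $P$, some $K$-sparse $\boldsymbol x$ satisfies*

$$\mathbb P\Big(\|\hat{\boldsymbol x}-\boldsymbol x\|_2\ge c\,\sigma\theta^{-2/3}\sqrt{K\log(3n/K)}\Big)\ge\frac17.$$

*Remark III.2.* For $p<1/2$ and $\eta=0$, the bound (9) is thus optimal up to a constant whenever $L=O(K\log(3n/K))$. The sample size is then also optimal for stable recovery: error $O(\sigma\sqrt m)$ requires $m\gtrsim\theta^{-4/3}K\log(3n/K)$. We do not claim optimality of the sample size when $\sigma=0$ is known.

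*Proof.* See Appendix C. ∎

## IV. Comparison under impulsive noise

The comparisons in this section are analytical, and we take $\eta=0$. We have not run simulations or optimized $C_0$.

For i.i.d. symmetric $\alpha$-stable noise of unit scale and fixed $\alpha<2$, the bound of [1] is of order $m^{1/\alpha}$. Theorem 3.1(a) gives order $\sqrt L$.

The class $\mathcal U(\theta,\sigma)$ contains Bernoulli–Gaussian noise. It also contains mixtures of $\mathcal N(0,\sigma^2)$, with weight $\theta$, and symmetric stable or generalized Gaussian impulses of any scale. Up to constants, the guarantees on this class are as follows.

| Method | Measurements | Error |
|---|---|---|
| IRHT as analyzed in [1] | $K\log(3n/K)$ | $\lVert\boldsymbol e\rVert_2$, unbounded on the class |
| Penalized Huber loss [6] | $\theta^{-2}K\log n$ | $\sigma\theta^{-1}\sqrt{K\log n}$ |
| Algorithm 1, $1/2<p\le1$ | $\theta^{-2/(2-p)}L$ | $\sigma\theta^{-1/(2-p)}\sqrt L$ |
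| Algorithm 1, $0\le p<1/2$ | $\theta^{-4/3}L$ | $\sigma\theta^{-2/3}\sqrt L$ |

The larger exponent for $p>1/2$ is a property of the loss. To see this, let $\theta\le1/2$ and $T=\sigma\theta^{-1/(2-p)}$. Take $P_1$ uniform on $[-\sigma,\sigma]$ and $P_2$ uniform on $[-T,T]$.

Since $\varphi(\sigma/\epsilon)\le(T/\sigma)^{2-p}\varphi(T/\epsilon)$, we have $\kappa(\epsilon)\le2\varphi(T/\epsilon)$. Also $\mathbb E\psi^2(\xi/\epsilon)\ge\varphi(T/\epsilon)^2T^2/(6\epsilon^2)$. The classical asymptotic variance of the M-estimator therefore satisfies

$$\frac{\epsilon^2\,\mathbb E\psi^2(\xi/\epsilon)}{\kappa(\epsilon)^2}\ge\frac{\sigma^2}{24}\,\theta^{-2/(2-p)}\qquad\text{for every }\epsilon>0.$$

The same computation with $T=\sigma/\theta$ gives the lower bound $\sigma^2/(24\theta^2)$ for Huber's loss, at every threshold.

## Appendix A
## Proof of Lemma 2.2

**Norm bounds:** An $M\times N$ standard Gaussian matrix has norm at most $\sqrt M+\sqrt N+t$, except with probability $\exp(-t^2/2)$. There are at most $(3/\eta)^{\eta m}$ row sets $O$ with $|O|\le\eta m$. Take a union bound over these sets and over supports, and use (1). With probability at least $1-\zeta/4$, all $\boldsymbol u\in\Sigma$ and all such $O$ satisfy

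$$\|\boldsymbol{\Phi u}\|_2\le C_2,\qquad\frac1m\sum_{j\in O}|\boldsymbol a_j^T\boldsymbol u|\le C\sqrt\eta\sqrt{\eta\log(3/\eta)+\lambda}\le C(\nu+\lambda),\tag{10}$$

where $C_2\ge1$ is absolute.

**Fixed $\epsilon$ and $\boldsymbol o=\boldsymbol 0$:** Put $z_j=e_j/\epsilon$. Let $X_j(\boldsymbol v,\boldsymbol u)$ be any one of

$$\psi(z_j+\boldsymbol a_j^T\boldsymbol v)\,\boldsymbol a_j^T\boldsymbol u,\qquad\psi'(z_j+\boldsymbol a_j^T\boldsymbol v),\qquad\chi(z_j+\boldsymbol a_j^T\boldsymbol v).$$

Take two points of $\Sigma\times\Sigma$ at distance $h=\|\boldsymbol v-\boldsymbol v'\|_2+\|\boldsymbol u-\boldsymbol u'\|_2$. Let $(\boldsymbol v_t,\boldsymbol u_t)$, $0\le t\le1$, be the segment joining them. By (2), the derivative of $X_j$ along it is bounded in absolute value by

$$C\sqrt{\chi(z_j+\boldsymbol a_j^T\boldsymbol v_t)}\,\Big(|\boldsymbol a_j^T(\boldsymbol v-\boldsymbol v')|\,(1+|\boldsymbol a_j^T\boldsymbol u_t|)+|\boldsymbol a_j^T(\boldsymbol u-\boldsymbol u')|\Big).$$

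For integers $l\ge2$, (3) gives $\chi(z+t)^{l/2}\le\chi(z+t)\le2\chi(z)(1+t^2)$. By (1), $\boldsymbol a_j^T\boldsymbol b$ has variance at most $4\|\boldsymbol b\|_2^2$ for every $4K$-sparse $\boldsymbol b$. Jensen's and Hölder's inequalities and the Gaussian moment bounds now yield

$$\mathbb E|X_j(\boldsymbol v,\boldsymbol u)-X_j(\boldsymbol v',\boldsymbol u')|^l\le\chi(z_j)\,l!\,(Ch)^l,\qquad\mathbb E|X_j(\boldsymbol v,\boldsymbol u)|^l\le\chi(z_j)\,l!\,C^l.$$

Let $Y=m^{-1}\sum_j(X_j-\mathbb EX_j)$. The moment form of Bernstein's inequality [18, Thm. 2.10] gives

$$\mathbb P\Big(|Y(\boldsymbol v,\boldsymbol u)-Y(\boldsymbol v',\boldsymbol u')|>Ch\big(\sqrt{\bar Wt/m}+t/m\big)\Big)\le2\exp(-t).\tag{11}$$

The same bound with $h=1$ holds for a single value of $Y$.

For $i\ge0$, the set $\Sigma\times\Sigma$ has a $2^{-i}$-net $\mathcal N_i$ with $\log|\mathcal N_i|\le C(i+1)L$. Apply the single-value bound on $\mathcal N_0$ with $t=C'L$. Apply (11) with $t=C'(i+1)L$ to all pairs in $\mathcal N_i\times\mathcal N_{i+1}$ at distance at most $2^{1-i}$. Summing along chains, and using the continuity of $Y$, we obtain

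$$\sup_{\Sigma\times\Sigma}|Y|\le C\big(\sqrt{\lambda\bar W}+\lambda\big).\tag{12}$$

The failure probability is at most $\exp(-C_3L)$. By increasing $C'$, we can make $C_3$ any prescribed absolute constant.

Gaussian integration by parts shows that the first two choices of $X_j$ have means $q_\tau(z_j)\boldsymbol v^T\boldsymbol{\Gamma u}$ and $q_\tau(z_j)$. The means therefore cancel in $\Delta$. Since $|\boldsymbol v^T\boldsymbol{\Gamma u}|\le2$, (12) gives the first and third statements in (4).

By (3), $c\bar W\le\mathbb E\hat W\le C\bar W$. Hence (12) shows that $\hat W+\lambda$ and $\bar W+\lambda$ agree up to constant factors. This gives the second statement.

**All $\epsilon$:** Let $\mathcal T$ be a grid of mesh $1/m$ in $[-C_2\sqrt m,C_2\sqrt m]$. Consider the continuous curve

$$\epsilon\longmapsto\big(g(e_j/\epsilon+t)\big)_{g\in\{\psi,\psi',\chi\},\ j\le m,\ t\in\mathcal T}.$$

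The three functions have uniformly bounded total variation. For $\psi'$ this follows from (2), while $\psi$ and $\chi$ are bounded by one and have at most three monotone pieces. The curve has $O(m^{5/2})$ coordinates, so its length in the maximum norm is $O(m^{5/2})$. It therefore has a $1/m$-net given by at most $Cm^4$ values of $\epsilon$, and these values do not depend on $\boldsymbol\Phi$.

Since $\exp(-L)\le\zeta/(3m)$, a large enough $C_3$ makes (12) hold at all these values with probability at least $1-\zeta/4$.

The three functions are also $C$-Lipschitz. Replacing any $\epsilon$ by its net point thus changes $g(e_j/\epsilon+t)$ by at most $C/m$, for all $|t|\le C_2\sqrt m$. By (10), this range contains every $\boldsymbol a_j^T\boldsymbol v$, and $m^{-1}\sum_j|\boldsymbol a_j^T\boldsymbol u|\le C_2$. Moreover $\mathbb P(|\tau Z|>C_2\sqrt m)\le2/m$. So each of $\Delta,\hat\kappa,\hat W,\bar W,\bar\kappa_\tau$ changes by at most $C/m\le C\lambda$. This extends (4) to all $\epsilon$.

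**Adversarial errors:** Altering at most $\eta m$ residuals changes $\hat\kappa$ by at most $2\eta\le2\nu$. By (10), it changes $\Delta$ by at most $C(\nu+\lambda)$. It changes $s(\hat W)$ by at most $\sqrt{\lambda\eta}\le(\lambda+\nu)/2$, which is at most half of any value of $s$. Thus (4) persists with a larger constant. ∎

## Appendix B
## Proof of Theorem 3.1

Apply Lemma 2.2 conditionally on $\boldsymbol e$. Under (U), intersect its event with that of Lemma 3.1. The resulting event has probability at least $1-\zeta$, and we work on it.

**Convergence:** Suppose that $\|\boldsymbol x^k-\boldsymbol x\|_2\le R_k$. For every $\epsilon\ge R_k/\sqrt m$, the vector $\boldsymbol v=(\boldsymbol x-\boldsymbol x^k)/(\epsilon\sqrt m)$ lies in $\Sigma$, so (4) applies to the current residual. If the algorithm does not stop, Lemma 2.1 gives

$$\|\boldsymbol x^{k+1}-\boldsymbol x\|_2\le\rho R_k+\hat B(\epsilon_k)=R_{k+1}\le\frac{1+\rho}2R_k.$$

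Induction proves (8). If the algorithm never stops, then $\boldsymbol x^k\to\boldsymbol x$ and (a)–(c) are immediate.

Otherwise, put $\ell=R_\star/\sqrt m>0$. At the final iterate,

$$\ell\,\hat\kappa(\epsilon)\le C\epsilon\,s(\hat W(\epsilon))\qquad\text{for all }\epsilon=2^i\ell,\ i\ge0.\tag{13}$$

For $2^i\le m$, this follows from the stopping rule. For $2^i>m$, it holds because $\hat\kappa\le1$ and $s\ge\lambda\ge1/m$.

**Part (a):** By (2), $1-\psi'(t)\le\min\{2,3t^2\}$. Taking $c\le1/10$, at most $m/5$ indices have $|e_j|>Q$ or $o_j\ne0$. Since $\|\boldsymbol\Phi(\boldsymbol x-\boldsymbol x^\star)\|_2\le C_1\ell\sqrt m$,

$$1-\hat\kappa(\epsilon)\le\frac25+\frac{6(Q^2+C_1^2\ell^2)}{\epsilon^2}.$$

Hence $\hat\kappa(\epsilon)\ge1/2$ for some $\epsilon=2^i\ell\le C(Q+\ell)$. As $\hat W\le1$, (13) gives

$$\ell\le C(Q+\ell)(\sqrt\lambda+\nu).$$

The hypotheses make the coefficient of $\ell$ on the right at most $1/2$. Rearranging proves (a).

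**Part (b):** Lemmas 2.2 and 3.1 give $\hat\kappa\ge\kappa/7-Cs(W)$ and $s(\hat W)\le Cs(W)$. Substituting these into (13), and using $\ell\le\epsilon$, we find

$$\ell\,\kappa(\epsilon)\le C\epsilon\,s(W(\epsilon))\tag{14}$$

for $\epsilon=2^i\ell$. For a general $\epsilon\ge\ell$, round down to such a point. This does not increase the right side, and it decreases $\kappa$ by a factor of at most four. So (14) holds for all $\epsilon\ge\ell$, which is (b).

**Part (c):** Write $P_1$ as the law of $S_1U$. Then

$$\tfrac12\le P_1([-\sigma,\sigma])\le\mathbb P(S_1\le4\sigma)+\tfrac14.$$

Put $t=\max\{\ell,\sigma\}$. The component $P_2$ contributes a nonnegative amount to $\kappa$, so $\kappa(t)\ge\theta\varphi(4)/4\ge\theta/68$. Apply (14) at the $\epsilon\ge t$ supplied by Lemma 3.2:

$$\ell\le Ct\Big(\frac{\sqrt\lambda}{\theta^\beta}+\frac{\lambda+\nu}\theta\Big)\le2Ct\Big(\frac{\sqrt\lambda}{\theta^\beta}+\frac\nu\theta\Big).$$

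The second step uses $\lambda/\theta\le\lambda\theta^{-2\beta}\le\sqrt\lambda\,\theta^{-\beta}$.

Under the hypotheses of (c), the right side is at most $t/2$. Thus $t\ne\ell$, so $t=\sigma$, and the display becomes (9). If $\sigma=0$, this contradicts $\ell>0$, so the algorithm never stops. ∎

## Appendix C
## Proof of Theorem 3.2

By scaling, assume $\sigma=1$. As in the scalar lower bound of [8], we hide a narrow Gaussian inside a wide one.

**Divergence bound:** For $\theta\le1/2$, put $T=\theta^{-2/3}$, and let $P$ have density $f=\theta n_1+(1-\theta)n_T$. Then $P\in\mathcal U(\theta,1)$. Write $\log f=\log((1-\theta)n_T)+b$. Since $n_1/n_T\le T$, the even function $b$ satisfies $0\le b\le2\theta^{1/3}$. Also $\|f''\|_{L^1}\le2(\theta+T^{-2})\le4\theta$. Using evenness,

$$\begin{aligned}\int f(z)\log\frac{f(z)}{f(z+t)}\,dz&=\frac{t^2}{2T^2}+\frac12\int b(z)\,[2f(z)-f(z-t)-f(z+t)]\,dz\\&\le\frac{t^2}{2T^2}+\frac{t^2}2\|b\|_\infty\|f''\|_{L^1}\le5\theta^{4/3}t^2.\end{aligned}$$

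For $\theta>1/2$, the choice $f=n_1$ lies in the class and satisfies the same bound.

Now sum over the measurements and use (1). The Kullback–Leibler divergence between the laws of $(\boldsymbol\Phi,\boldsymbol y)$ under two $K$-sparse signals $\boldsymbol x,\boldsymbol x'$ is at most $10\,\theta^{4/3}\|\boldsymbol x-\boldsymbol x'\|_2^2$.

**Packing:** The unit ball contains $N\ge2$ vectors that are $K$-sparse and at mutual distance at least $1/2$, with $\log N\ge cK\log(3n/K)$. For $n<8K$, take a maximal $1/2$-separated subset of the unit ball of $\mathbb R^K$, which has at least $2^K$ points. For $n\ge8K$, take the normalized indicators of at least $(n/4K)^{K/2}$ sets of size $K$ with pairwise intersections smaller than $K/2$ [19, Lemma 10.12].

Scale these vectors by $R$, where $40\,\theta^{4/3}R^2=\frac12\log N$. All pairwise divergences are then at most $\frac12\log N$.

Birgé's inequality [18, Thm. 4.21] applies to any test among $N\ge2$ laws whose pairwise divergences are at most $D$. It states that the smallest success probability is at most $\max\{2\mathrm e/(2\mathrm e+1),\,D/\log N\}$. Here this number is below $6/7$. Apply it to the test that selects the packing point nearest to $\hat{\boldsymbol x}$. For some point $\boldsymbol x$ of the packing, $\|\hat{\boldsymbol x}-\boldsymbol x\|_2\ge R/4$ with probability at least $1/7$. ∎

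## References

[1] S. Bharti, S. Mukhopadhyay, and G. Murmu, "Iteratively reweighted algorithms for robust sparse recovery with ℓ_p-norm minimization," manuscript.

[2] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," arXiv:1809.08055, 2018.

[3] Y. Shen, J. Li, J.-F. Cai, and D. Xia, "Computationally efficient and statistically optimal robust high-dimensional linear regression," arXiv:2305.06199, 2023.

[4] J. Xu, P. Li, and B. Zheng, "Robust sparse signal recovery with outliers: A hard thresholding pursuit approach based on LAD," arXiv:2601.06558, 2026.

[5] A. S. Suggala, K. Bhatia, P. Ravikumar, and P. Jain, "Adaptive hard thresholding for near-optimal consistent robust regression," in *Proc. COLT*, 2019.

[6] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, and S. Tiegel, "Consistent estimation for PCA and sparse regression with oblivious outliers," in *Proc. NeurIPS*, 2021.

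[7] I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty, and A. Pensia, "Information-computation tradeoffs for noiseless linear regression with oblivious contamination," in *Proc. NeurIPS*, 2025.

[8] Y. Liang and H. Yuan, "Learning entangled single-sample Gaussians in the subset-of-signals model," in *Proc. COLT*, 2020.

[9] S. Compton and G. Valiant, "Near-optimal mean estimation with unknown, heteroskedastic variances," in *Proc. STOC*, 2024.

[10] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," preprint, 2026. Cited from memory and not verified; no proof here relies on it.

[11] R. E. Carrillo and K. E. Barner, "Lorentzian iterative hard thresholding: Robust compressed sensing with prior information," *IEEE Trans. Signal Process.*, vol. 61, no. 19, pp. 4822–4833, 2013.

[12] P. J. Bickel, "One-step Huber estimates in the linear model," *J. Amer. Statist. Assoc.*, vol. 70, pp. 428–434, 1975.

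[13] L. A. Jaeckel, "Some flexible estimates of location," *Ann. Math. Statist.*, vol. 42, pp. 1540–1552, 1971.

[14] B. Mukhoty, G. Gopakumar, P. Jain, and P. Kar, "Globally-convergent iteratively reweighted least squares for robust regression problems," in *Proc. AISTATS*, 2019.

[15] L. Peng, C. Kümmerle, and R. Vidal, "Global linear and local superlinear convergence of IRLS for non-smooth robust regression," in *Proc. NeurIPS*, 2022.

[16] J. Shen and P. Li, "A tight bound of hard thresholding," *J. Mach. Learn. Res.*, vol. 18, no. 208, pp. 1–42, 2018.

[17] Y.-B. Zhao and Z.-Q. Luo, "Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms," arXiv:2007.01451, 2020.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[19] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
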